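# Mathematical programs with geometric constraints in Banach spaces: a short proof of the enhanced Fritz John condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Ye and Zhang established an enhanced Fritz John condition for locally Lipschitzian programs on a closed subset of a Banach space, where the constraint mapping must take values in a closed subset of a finite dimensional space. We give a shorter proof under the same assumptions. After one application of Ekeland's principle, an elementary inequality for the Euclidean norm shows that all the resulting points are nearly stationary for one fixed Lagrangian. No slack variable, maximum rule, chain rule or closedness theorem for subdifferentials is needed. The only calculus is one use of the Lipschitzian sum rule, at the solution itself. The argument also gives the limiting subdifferential form of the condition in every Asplund space, and the local error bound under quasinormality.

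**Key Words.** geometric constraints, enhanced Fritz John condition, Ekeland's variational principle, approximate subdifferential, quasinormality, error bound.

**2020 Mathematics Subject Classification.** 49J52, 90C30, 90C46, 90C48.

## 1 Introduction

Let $\mathbb X$ be a real Banach space and let $\mathbb Y$ be a real Hilbert space with a finite orthonormal basis $\mathcal E=\{e_1,\dots,e_m\}$. The coordinates of $y\in\mathbb Y$ are written $y_i:=\langle y,e_i\rangle$. We consider the problem

$$
\text{(MPGC)}\qquad \min_{x\in\Omega}\ f(x)\quad\text{s.t.}\quad F(x)\in\Lambda .
$$

The standing assumptions are that $\Omega\subseteq\mathbb X$ and $\Lambda\subseteq\mathbb Y$ are nonempty and closed, and that $f:\mathbb X\to\mathbb R$ and $F:\mathbb X\to\mathbb Y$ are Lipschitzian near the point $x^*$ under consideration. Neither set has to be convex.

The Fritz John (FJ) condition says that some nontrivial combination of the objective and the constraints is stationary at a local minimizer. For smooth nonlinear programs in $\mathbb R^n$, the work of Hestenes [8], Bertsekas [2], and Bertsekas and Ozdaglar [3] led to an enhanced version. If some constraint multipliers are nonzero, then arbitrarily close to the minimizer there are points with a smaller objective value at which those constraints are violated, each with the sign of its multiplier. Ye and Zhang [15] extended this to Lipschitzian data. The usual proof minimizes a quadratic penalty function over a compact set, so it is confined to finite dimensions.

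Guo, Ye and Zhang [7, Theorem 3.1] obtained the enhanced FJ condition for (MPGC) in terms of Ioffe's approximate subdifferential $\partial^a$. Theirs is the only proof we know at this level of generality. They introduce a slack variable and apply Ekeland's principle on $\Omega\times\Lambda$ to a maximum of $m+1$ functions, starting from an auxiliary descent sequence. At each Ekeland point they use a sum rule, a product formula for the distance function, a maximum rule and a chain rule. They then pass to the limit by a closedness theorem for $(\lambda,x)\mapsto\partial^a(\lambda\varphi)(x)$, correct the approximate multipliers to make them normal to $\Lambda$, and identify two normal cones in $\mathbb Y$.

Our purpose is to show that nearly all of this calculus can be replaced by the Euclidean inequality

$$
\|dw+h\|\le d+\langle w,h\rangle+\frac{\|h\|^2}{2d}\qquad(d>0,\ \|w\|=1),\tag{1.1}
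$$

which is $2da\le d^2+a^2$ with $a=\|dw+h\|$. We apply Ekeland's principle to a Euclidean distance in the image space. Inequality (1.1) replaces this distance by a Lagrangian, and the Lipschitz property replaces the multiplier in that Lagrangian by its limit. Both steps take place *before any subdifferential is computed*. All the Ekeland points are therefore nearly stationary for the same function, and the passage to the limit is just the definition of the limiting subdifferential. The sign conditions need no separate construction, since each approximate multiplier is a positive multiple of the constraint violation.

Several ingredients come from earlier work. Applying Ekeland's principle after lowering the optimal value is due to Clarke [4]. The use of Euclidean distances and nearest points is Mordukhovich's method of metric approximations (see [14]), and (1.1) is the familiar estimate behind the semiconcavity of distance functions. Our penalty function is standard in optimal control [11].

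The closest work is that of Liu, Lü, Zhang and Zhang [12, Theorem 2.1], who use the same penalty function to derive an enhanced FJ condition. They allow an infinite dimensional range, but they require a convex target set and express stationarity through variations subject to a continuity hypothesis. Their result thus does not cover that of [7]. Benko, Červinka and Hoheisel [1, Theorem 3.2] read off sign conditions from projections onto a nonconvex set, as we do, in proving error bounds for smooth systems in $\mathbb R^n$. For directional conditions in Asplund spaces, see Mao and Ye [13]. What we add is Lemma 3.1, which carries these devices over to Lipschitzian data and nonconvex sets in any Banach space without subdifferential calculus.

Section 2 lists the facts that we use. Section 3 proves the enhanced FJ condition. Section 4 shows that the same lemma gives the local error bound of [7]. Result numbers for [7] refer to its revised version of June 2013.

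## 2 Preliminaries

We write $\operatorname{dist}_C$ for the distance function of a set $C$ and $\mathcal X$ for the feasible set of (MPGC). The space $\mathbb R\times\mathbb Y$ carries the Euclidean norm.

Let $\varphi$ be Lipschitzian near $x^*$. For $\epsilon\ge0$ and $x$ near $x^*$, put

$$
\hat\partial_\epsilon\varphi(x):=\Big\{v\in\mathbb X^*\ \Big|\ \liminf_{u\to x}\frac{\varphi(u)-\varphi(x)-\langle v,u-x\rangle}{\|u-x\|}\ge-\epsilon\Big\}.
$$

The *limiting subdifferential* $\partial^L\varphi(x^*)$ consists of the weak* limits of sequences $v^k\in\hat\partial_{\epsilon_k}\varphi(x^k)$ with $x^k\to x^*$ and $\epsilon_k\to0$.

For a finite dimensional subspace $Z\subseteq\mathbb X$, the Dini $\epsilon$-subdifferential of $\varphi$ along $x+Z$ is

$$
\partial^-_{\epsilon,Z}\varphi(x):=\Big\{v\in\mathbb X^*\ \Big|\ \langle v,z\rangle\le\liminf_{t\downarrow0}\frac{\varphi(x+tz)-\varphi(x)}{t}+\epsilon\|z\|\quad\forall z\in Z\Big\}.
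$$

Ioffe's *approximate subdifferential* [9, 10] is

$$
\partial^a\varphi(x^*):=\bigcap_{Z,\ \epsilon>0,\ \delta>0}\operatorname{cl}^*\bigcup_{\|x-x^*\|<\delta}\partial^-_{\epsilon,Z}\varphi(x),
$$

where $\operatorname{cl}^*$ is the weak* closure. Since $\hat\partial_\epsilon\varphi(x)\subseteq\partial^-_{\epsilon,Z}\varphi(x)$ for every $Z$, the definitions give

$$
\partial^L\varphi(x^*)\subseteq\partial^a\varphi(x^*).\tag{2.1}
$$

The *nucleus of the G-normal cone* to $\Omega$ at $x^*\in\Omega$ is

$$
\tilde{\mathcal N}^g_\Omega(x^*):=\bigcup_{\lambda>0}\lambda\,\partial^a\operatorname{dist}_\Omega(x^*).
$$

For $y\in\Lambda$, the *Fréchet normal cone* $\widehat{\mathcal N}_\Lambda(y)$ consists of all $\eta$ such that $\langle\eta,y'-y\rangle\le o(\|y'-y\|)$ for $y'\in\Lambda$. The *limiting normal cone* $\mathcal N^L_\Lambda(y)$ consists of the limits of sequences $\eta^k\in\widehat{\mathcal N}_\Lambda(y^k)$ with $\Lambda\ni y^k\to y$.

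If $y$ is a point of $\Lambda$ nearest to $z$, then expanding $\|z-y\|^2\le\|z-y'\|^2$ gives $2\langle z-y,y'-y\rangle\le\|y'-y\|^2$ for all $y'\in\Lambda$. Hence

$$
t(z-y)\in\widehat{\mathcal N}_\Lambda(y)\subseteq\mathcal N^L_\Lambda(y)\qquad\forall t\ge0.\tag{2.2}
$$

The main theorem uses just two results that we do not prove.

**Proposition 2.1 (Ekeland's principle [6, Theorem 1.1])** *Let $S\subseteq\mathbb X$ be closed, let $\varphi:S\to[0,\infty)$ be continuous, and let $u\in S$ and $\epsilon>0$. Then some $\bar x\in S$ minimizes $\varphi+\epsilon\|\cdot-\bar x\|$ over $S$ and satisfies $\varphi(\bar x)\le\varphi(u)$ and $\epsilon\|\bar x-u\|\le\varphi(u)$.*

**Proposition 2.2 (Sum rule [9, Corollary 4.1.1])** *If $\varphi_1,\dots,\varphi_n$ are Lipschitzian near $x^*$ and $\alpha_1,\dots,\alpha_n\ge0$, then*

$$
\partial^a\Big(\sum_{j=1}^n\alpha_j\varphi_j\Big)(x^*)\subseteq\sum_{j=1}^n\alpha_j\,\partial^a\varphi_j(x^*).
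$$

We also need the local form of Clarke's exact penalty principle [5, Proposition 2.4.3].

**Proposition 2.3** *If $\bar x$ is a local minimizer of $\theta$ on $\Omega$ and $\theta$ is Lipschitzian with modulus $\kappa$ near $\bar x$, then $\bar x$ is a local minimizer of $\theta+\kappa\operatorname{dist}_\Omega$ on $\mathbb X$.*

**Proof.** Let $x$ be close to $\bar x$. Every $u\in\Omega$ with $\|x-u\|\le\|x-\bar x\|$ is also close to $\bar x$, so $\theta(\bar x)\le\theta(u)\le\theta(x)+\kappa\|x-u\|$. Take the infimum over these $u$. ∎

## 3 Enhanced Fritz John condition

The following lemma turns approximate minimizers of distance functions into a multiplier rule.

**Lemma 3.1** *Let $\mathbb E$ be a Euclidean space and let $G:\mathbb X\to\mathbb E$ be Lipschitzian with modulus $K$ near $x^*$. Let $C_k\subseteq\mathbb E$ be nonempty closed sets, let $\Omega\ni x^k\to x^*$, and let $\epsilon_k\downarrow0$. Suppose that $d_k:=\operatorname{dist}_{C_k}(G(x^k))>0$ and that $x^k$ is a local minimizer on $\Omega$ of*

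$$
x\mapsto\operatorname{dist}_{C_k}(G(x))+\epsilon_k\|x-x^k\|.
$$

*If $c^k$ is a point of $C_k$ nearest to $G(x^k)$ and $w^k:=(G(x^k)-c^k)/d_k\to w$, then*

$$
0\in\partial^L\psi(x^*),\qquad\text{where }\ \psi:=\langle w,G\rangle+(K+1)\operatorname{dist}_\Omega .
$$

**Proof.** Fix $k$ so large that $\epsilon_k\le1$ and $G$ has modulus $K$ near $x^k$. For $x\in\mathbb X$ near $x^k$, put $s:=\|x-x^k\|$ and $h:=G(x)-G(x^k)$, so that $\|h\|\le Ks$. By Proposition 2.3,

$$
d_k\le\operatorname{dist}_{C_k}(G(x))+\epsilon_ks+(K+1)\operatorname{dist}_\Omega(x).
$$

Since $c^k\in C_k$ and $G(x)-c^k=d_kw^k+h$, inequality (1.1) gives

$$
\operatorname{dist}_{C_k}(G(x))\le\|d_kw^k+h\|\le d_k+\langle w,h\rangle+K\|w^k-w\|s+\frac{K^2s^2}{2d_k}.
$$

Put $\sigma_k:=\epsilon_k+K\|w^k-w\|$. As $\operatorname{dist}_\Omega(x^k)=0$, the two estimates together say that

$$
\psi(x)-\psi(x^k)\ge-\sigma_ks-\frac{K^2s^2}{2d_k}.
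$$

Dividing by $s$ and letting $x\to x^k$ with $k$ fixed, we get $0\in\hat\partial_{\sigma_k}\psi(x^k)$. Since $x^k\to x^*$ and $\sigma_k\to0$, it follows by definition that $0\in\partial^L\psi(x^*)$. ∎

Conditions (i)–(iii) below are those of [7, Theorem 3.1]; Remark 3.1 explains the proviso in (iii). The final assertion is a by-product of the proof.

**Theorem 3.1** *Under the standing assumptions, suppose that $x^*$ solves (MPGC) locally. Then there are $r\ge0$ and $\eta^*\in\mathbb Y$, with $r^2+\|\eta^*\|^2=1$, that have the following properties.*

(i) $\displaystyle 0\in r\,\partial^af(x^*)+\sum_{i=1}^m\partial^a(\eta_i^*F_i)(x^*)+\tilde{\mathcal N}^g_\Omega(x^*)$.

(ii) $\eta^*\in\mathcal N^L_\Lambda(F(x^*))$.

(iii) *If $\eta^*\ne0$, or if $x^*$ is not a local minimizer of $f$ on $\Omega$, then some sequence $\{(x^k,y^k,\eta^k)\}\subseteq\Omega\times\Lambda\times\mathbb Y$ with limit $(x^*,F(x^*),\eta^*)$ satisfies, for every $k$, both $f(x^k)<f(x^*)$ and*

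$$
\eta^k\in\mathcal N^L_\Lambda(y^k),\qquad \eta_i^*\ne0\ \Longrightarrow\ \eta_i^*\big(F_i(x^k)-y_i^k\big)>0.\tag{3.1}
$$

*Moreover, if $K$ is a Lipschitz modulus of $(f,F)$ near $x^*$, then*

$$
0\in\partial^L\big(rf+\langle\eta^*,F\rangle+(K+1)\operatorname{dist}_\Omega\big)(x^*).\tag{3.2}
$$

**Proof.** We may assume that $f(x^*)=0$. Put $G:=(f,F)$, and let $B$ be a closed ball about $x^*$ on which $G$ is Lipschitzian and $x^*$ is optimal. With $\epsilon_k:=1/k$, define

$$
C_k:=(-\infty,-\epsilon_k^2]\times\Lambda,\qquad\varphi_k(x):=\operatorname{dist}_{C_k}(G(x)).
$$

Then $\varphi_k(x^*)=\epsilon_k^2$, and $\varphi_k>0$ on $\Omega\cap B$ by optimality. Proposition 2.1 with $u=x^*$ gives a point $x^k$ that minimizes $\varphi_k+\epsilon_k\|\cdot-x^k\|$ over $\Omega\cap B$, with

$$
0<d_k:=\varphi_k(x^k)\le\epsilon_k^2,\qquad\|x^k-x^*\|\le\epsilon_k.\tag{3.3}
$$

Let $y^k$ be a point of $\Lambda$ nearest to $F(x^k)$. Then $c^k:=(\min\{f(x^k),-\epsilon_k^2\},\,y^k)$ is a point of $C_k$ nearest to $G(x^k)$, and

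$$
(r_k,\eta^k):=\frac{G(x^k)-c^k}{d_k}=\frac{\big(\max\{f(x^k)+\epsilon_k^2,\,0\},\ F(x^k)-y^k\big)}{d_k}\tag{3.4}
$$

is a unit vector. After passing to a subsequence, every $x^k$ is interior to $B$ and $(r_k,\eta^k)$ converges to a unit vector $(r,\eta^*)$ with $r\ge0$.

Lemma 3.1 now gives (3.2). Since $\langle\eta^*,F\rangle=\sum_i\eta_i^*F_i$, condition (i) follows from (2.1) and Proposition 2.2.

By (2.2) and (3.4), we have $\eta^k\in\widehat{\mathcal N}_\Lambda(y^k)$ and $y^k=F(x^k)-d_k\eta^k\to F(x^*)$. This proves (ii) and the first relation in (3.1).

Suppose that $\eta^*\ne0$. For all large $k$ we have $r_k<1$, so (3.3) and (3.4) give

$$
f(x^k)+\epsilon_k^2\le r_kd_k<d_k\le\epsilon_k^2 .
$$

Thus $f(x^k)<0=f(x^*)$. Also, whenever $\eta^*_i\ne0$,

$$
\eta_i^*\big(F_i(x^k)-y_i^k\big)=d_k\,\eta_i^*\eta_i^k>0
$$

for all large $k$. Discarding finitely many terms proves (iii) in this case.

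If $\eta^*=0$ and $x^*$ is not a local minimizer of $f$ on $\Omega$, then (iii) holds with $y^k=F(x^*)$, $\eta^k=0$ and any sequence $\Omega\ni x^k\to x^*$ such that $f(x^k)<f(x^*)$. ∎

**Remark 3.1** The June 2013 version of [7] states (iii) without a proviso, and its proof treats the case $\eta^*=0$ as trivial. A proviso is necessary: if $x^*$ is a local minimizer of $f$ on $\Omega$, for instance if $f$ is constant, no sequence $\Omega\ni x^k\to x^*$ can have $f(x^k)<f(x^*)$. Theorem 3.1 supplies the sequence in every other case. Also, the basis in [7] is called orthogonal, but the proof there uses $\eta=\sum_i\langle\eta,e_i\rangle e_i$, so it is orthonormal, as here.

**Remark 3.2** The basis plays no part in the construction (3.3)–(3.4). Hence one pair $(r,\eta^*)$ works for all orthonormal bases of $\mathbb Y$ at once.

Relation (3.2) involves the limiting subdifferential although $\mathbb X$ is an arbitrary Banach space. The approximate subdifferential served only to split the sum. This lets us drop the assumption in [7, Corollary 3.2] that $\mathbb X$ is weakly compactly generated.

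**Corollary 3.1** *If, in Theorem 3.1, $\mathbb X$ is an Asplund space, then the same multipliers satisfy*

$$
0\in r\,\partial^Lf(x^*)+\sum_{i=1}^m\partial^L(\eta_i^*F_i)(x^*)+\mathcal N^L_\Omega(x^*),
$$

*where $\mathcal N^L_\Omega(x^*)$ is the limiting normal cone to $\Omega$ at $x^*$.*

**Proof.** In an Asplund space, Proposition 2.2 holds with $\partial^L$ in place of $\partial^a$ [14, Corollary 2.25 and Theorem 3.36]. Apply it to (3.2) and use the identity $\mathcal N^L_\Omega(x^*)=\bigcup_{\lambda>0}\lambda\,\partial^L\operatorname{dist}_\Omega(x^*)$ [14, Theorem 1.97]. ∎

## 4 Quasinormality and error bound

We recall the constraint qualification of [7, Definition 4.2].

**Definition 4.1** A point $x^*\in\mathcal X$ is *quasinormal* if no nonzero $\eta^*\in\mathcal N^L_\Lambda(F(x^*))$ has both of the following properties:

(a) $0\in\sum_{i=1}^m\partial^a(\eta_i^*F_i)(x^*)+\tilde{\mathcal N}^g_\Omega(x^*)$;

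(b) condition (3.1) holds along some sequence in $\Omega\times\Lambda\times\mathbb Y$ with limit $(x^*,F(x^*),\eta^*)$.

At a quasinormal local minimizer, the multiplier $r$ in Theorem 3.1 must be positive. Dividing by it gives the enhanced Karush–Kuhn–Tucker condition [7, Theorem 4.1].

Lemma 3.1 also yields the existence of a local error bound, proved in [7, Theorem 5.1] through a separate subdifferential estimate and a general error bound criterion. The Ekeland points below are chosen as in the smooth finite dimensional argument of [1, Lemma 3.1].

**Theorem 4.1** *Under the standing assumptions, if $x^*\in\mathcal X$ is quasinormal, then there are $c,\delta>0$ such that*

$$
\operatorname{dist}_{\mathcal X}(x)\le c\operatorname{dist}_\Lambda(F(x))\qquad\text{for all }x\in\Omega\text{ with }\|x-x^*\|<\delta .
$$

**Proof.** Put $\rho:=\operatorname{dist}_\Lambda\circ F$ and $\epsilon_k:=1/k$, and let $B$ be a closed ball about $x^*$ on which $F$ is Lipschitzian. If the assertion fails, there are $u^k\in\Omega\cap B$ with $u^k\to x^*$ and $\rho(u^k)<\epsilon_k\operatorname{dist}_{\mathcal X}(u^k)$. Proposition 2.1 gives a point $x^k$ that minimizes $\rho+\epsilon_k\|\cdot-x^k\|$ over $\Omega\cap B$, with

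$$
\|x^k-u^k\|\le\rho(u^k)/\epsilon_k<\operatorname{dist}_{\mathcal X}(u^k)\le\|u^k-x^*\|.
$$

Thus $x^k\notin\mathcal X$ and $x^k\to x^*$, so $0<d_k:=\rho(x^k)\to0$.

Let $y^k$ be a point of $\Lambda$ nearest to $F(x^k)$. Along a subsequence, $x^k$ is interior to $B$ and $\eta^k:=(F(x^k)-y^k)/d_k$ converges to a unit vector $\eta^*$. Lemma 3.1 with $G=F$ and $C_k=\Lambda$, followed by (2.1) and Proposition 2.2, gives property (a). Since $y^k\to F(x^*)$, relation (2.2) gives $\eta^k\in\widehat{\mathcal N}_\Lambda(y^k)$ and $\eta^*\in\mathcal N^L_\Lambda(F(x^*))$. Finally, $F(x^k)-y^k=d_k\eta^k$ gives the sign condition in (3.1) for large $k$, so (b) holds. This contradicts quasinormality. ∎
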